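# The critical exponent for finite-time stability of Lur'e systems with power-sector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which power bounds can replace the jump condition in the finite-time stability theorems of Mariano, Postoyan and Zaccarian. We consider globally asymptotically stable Lur'e systems in which $CB$ is Lyapunov diagonally stable and $\ker C$ is $A$-invariant, as happens when $C$ is invertible. The nonlinearities are decentralized, piecewise continuous and sign preserving, but need not be monotone. Near zero they satisfy $c_1|s|^\alpha\le|\psi_i(s)|\le c_2|s|^\beta$, with $0\le\beta\le\alpha<1$. We first prove that the output vanishes in finite time if $2\alpha^2\le1+\beta$. Our main result is that this condition is optimal: whenever it fails, a six-dimensional system in the class, with continuous nonlinearities and a plant satisfying the Popov criterion, has a solution that decays only algebraically. Under the lower bound alone, the critical exponent is therefore $1/\sqrt2$. Both results extend to an $\ell^q$ version of diagonal stability, for $1<q\le2$.

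## 1 Introduction

A Lur'e system is a linear plant $(A,B,C)$ in feedback with static sector-bounded nonlinearities $\psi_i$. Such models describe mechanical systems with friction, circuits and neural networks, and their asymptotic stability is classical [1, 2]. Convergence in finite time is less well understood. Mariano, Postoyan and Zaccarian [3] prove that the output of a globally asymptotically stable Lur'e system vanishes in finite time if $CB$ is Lyapunov diagonally stable (LDS) and each $\psi_i$ jumps from a negative to a positive value at zero. Unlike the earlier result of Forti and Nistri [4], their theorem does not require monotonicity.

For a scalar loop, a jump is much more than is needed. The equation $\dot y=-\psi(y)$ is finite-time stable as soon as $s\psi(s)\ge c|s|^{1+\alpha}$ for some $\alpha<1$ [5]. Forti, Grazzini, Nistri and Pancioni [6] obtain finite-time convergence for neural networks with monotone non-Lipschitz activations of this kind. General Lyapunov criteria are available as well [5, 7]. One might thus expect the result of [3] to hold for all $\alpha<1$, at least when $C$ is invertible. Without monotonicity, however, a direct comparison of the Lur'e–Postnikov function with its derivative gives only $\alpha<1/2$. We know of no earlier result that decides the remaining range.

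In this paper we show that the answer is $\alpha\le1/\sqrt2$. More generally, under the bounds $c_1|s|^\alpha\le|\psi_i(s)|\le c_2|s|^\beta$, and with $\ker C$ invariant under $A$, the conclusions of [3] hold for the whole class exactly when
$$2\alpha^2\le1+\beta .$$
Sufficiency follows from a dissipation estimate over time intervals. For necessity, we construct a system with six states and $C=I_6$ that satisfies the sector, strict passivity and LDS assumptions of [3]. Each of its nonlinearities has infinite gain at zero and would stabilize an integrator in finite time. Nevertheless, one of its solutions does not even converge exponentially. The construction also identifies the optimal exponent for the decay of the remaining input energy.

Sections 2 and 3 give the notation and the setting. Section 4 proves sufficiency, and Section 5 contains the counterexample. Two applications follow in Section 6, and Section 7 concludes.

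## 2 Notation

We write $|\cdot|$ for the Euclidean norm and $\lfloor s\rceil^a:=|s|^a\operatorname{sign}(s)$ for $a>0$. Scalar functions act on vectors componentwise. A function is *piecewise continuous* if it has finite one-sided limits everywhere and finitely many discontinuities in each bounded interval. The class $\mathcal{KL}$ is as in [1].

The relation $f\lesssim g$ means $f\le cg$, where $c>0$ may depend on the fixed data and exponents, but not on time, on the solution, or on the scale parameters $\delta,j,k$ of Section 5. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## 3 Problem statement

We study
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u\in-\Psi(y),\tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$ and $\Psi(y)=\prod_i\Psi_i(y_i)$. Here
$$\Psi_i(s):=\bigcap_{h>0}\overline{\rm co}\,\psi_i([s-h,s+h])$$
is the Krasovskii regularization of $\psi_i:\mathbb R\to\mathbb R$. Solutions are locally absolutely continuous and satisfy (1) almost everywhere.

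**Assumption 1.** Each $\psi_i$ is piecewise continuous, with $\psi_i(0)=0$ and $s\psi_i(s)\ge0$ for all $s$.

We use the stability notions of [3], in the case where the origin is globally asymptotically stable (GAS).

**Definition 1.** A system (1) with GAS origin is:

- *output finite-time stable* (OFTS) if, along each solution, $y(t)=0$ for all large $t$;
- *state finite-time stable* (SFTS) if, along each solution, $x(t)=0$ for all large $t$;
- *state-independent output locally asymptotically stable* (SIoLAS) if there are $r>0$ and $\vartheta\in\mathcal{KL}$ such that $|x(0)|<r$ implies $|y(t)|\le\vartheta(|y(0)|,t)$ for all $t\ge0$.

We recall two results that hold under Assumption 1. By [3, Thm. 1], the origin is GAS if there are $P=P^\top>0$, a diagonal $\Gamma>0$ and $\eta>0$ such that
$$2(Px-C^\top\Gamma u)^\top(Ax+Bu)-2u^\top Cx+\eta|x|^2\le0\qquad\forall x,u.\tag{2}$$
This Popov condition is the strict passivity assumption of [3] for infinite sectors, written as a quadratic form.

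Next, suppose that the origin is GAS, that $\Gamma CB+(CB)^\top\Gamma>0$ for some diagonal $\Gamma>0$ (that is, $CB$ is LDS), and that
$$\psi_i(0^-)<0<\psi_i(0^+),\qquad i=1,\dots,p.\tag{3}$$
By [3, Thms. 2 and 3], system (1) is then OFTS and SIoLAS, and it is SFTS exactly when $C$ is invertible.

Our aim is to weaken (3). We place both (3) and the LDS property in a scale of conditions.

**Definition 2.** Let $0\le\beta\le\alpha<1$. The *power sector* $\mathcal S(\alpha,\beta)$ consists of the scalar functions $\psi$ as in Assumption 1 for which there are $c_1,c_2,s_0>0$ with
$$c_1|s|^\alpha\le|\psi(s)|\le c_2|s|^\beta,\qquad0<|s|<s_0 .$$

For $\beta=0$ the upper bound is automatic. Condition (3) says that $\psi_i\in\mathcal S(0,0)$.

**Definition 3.** Let $q\in(1,2]$. A square matrix $M$ is *$q$-LDS* if there are weights $\gamma_i>0$ such that
$$\sum_i\gamma_i\lfloor v_i\rceil^{q-1}(Mv)_i>0\qquad\forall v\ne0.\tag{4}$$

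Such a matrix is invertible, and $2$-LDS is the same as LDS.

**Assumption 2.** For given $q\in(1,2]$ and $0\le\beta\le\alpha<1$:

1. $CB$ is $q$-LDS;
2. the origin is GAS;
3. $\psi_i\in\mathcal S(\alpha,\beta)$ for each $i$;
4. $A\ker C\subseteq\ker C$.

Item 4 is not needed under (3), but it is necessary for SIoLAS when the $\psi_i$ are continuous at zero. Indeed, for small $x(0)\in\ker C$, SIoLAS forces $y\equiv0$. Continuity then gives $u\equiv0$, so $CAx(0)=0$.

Our results are expressed through
$$m:=1+(q-1)\beta,\qquad\theta:=\frac{q\alpha^2}{m}.\tag{5}$$

## 4 Finite-time stability up to the critical exponent

### 4.1 A sufficient condition

**Theorem 1.** Let system (1) satisfy Assumptions 1 and 2.

(i) If $\theta\le1$, the system is OFTS and SIoLAS. It is SFTS if and only if $C$ is invertible.

(ii) If $\theta>1$, every solution satisfies $\int_t^\infty|u(s)|^q\,ds=O\big(t^{-1/(\theta-1)}\big)$ as $t\to\infty$.

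The proof, given in Section 4.3, rests on a lemma and a proposition. Assumptions 1 and 2 are in force throughout this section.

### 4.2 A Lur'e–Postnikov function and its properties

By item 4 of Assumption 2, $CA=FC$ for some matrix $F$. With $M:=CB$ and $v:=-u$, the output obeys
$$\dot y=Fy-Mv,\qquad v\in\Psi(y).\tag{6}$$
Using the weights in (4), define
$$W_i:=\gamma_i\int_0^{y_i}\lfloor\psi_i(s)\rceil^{q-1}ds,\qquad W:=\sum_iW_i .$$
For $q=2$ this is, up to a factor, the function used in [3]. Integrals of powers of the nonlinearities are a known tool for Persidskii-type systems; see, e.g., [8]. We write $W(t)$ for the value along a solution.

**Lemma 1.** There are $y_\circ\in(0,1]$ and $K_0\ge1$ such that, whenever $|y|\le y_\circ$,
$$|y_i|^2\lesssim W_i\lesssim|y_i|^m,\qquad v_iy_i\gtrsim|y_i|^{1+\alpha},\qquad|v|\gtrsim|y|^\alpha,\tag{7}$$
and, at almost all such times along a solution,
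$$-\dot W\asymp|v|^q,\qquad|\dot W_i|\le-K_0\dot W.\tag{8}$$

*Proof.* The bounds in Definition 2 pass to $\Psi_i(s)$ for $0<|s|<s_0$. Since $1+(q-1)\alpha\le2$, they give (7).

Along any solution, $W_i$ is locally absolutely continuous and
$$\dot W_i=\gamma_i\lfloor v_i\rceil^{q-1}\dot y_i\quad\text{almost everywhere.}\tag{9}$$
Where $\psi_i$ is continuous at $y_i(t)$, this is the chain rule. For each of the countably many discontinuity points $a$, both $\dot y_i$ and $\dot W_i$ vanish almost everywhere on $\{t:y_i(t)=a\}$.

By compactness and homogeneity, the sum in (4) is $\asymp|v|^q$. Moreover, $|Fy|\lesssim|y|^{1-\alpha}|v|$ by (7). Substituting (6) in (9) and taking $y_\circ$ small gives $-\dot W\asymp|v|^q$ and $|\dot W_i|\lesssim|v|^q$. ∎

**Remark 1.** Let $q=2$. Lemma 1 yields $-\dot W\gtrsim W^{2\alpha/(1+\beta)}$, which proves finite-time convergence only for $2\alpha<1+\beta$. If the $\psi_i$ are nondecreasing, as in [6], then $W\lesssim|y||v|\lesssim|v|^{1+1/\alpha}$. In that case $-\dot W\gtrsim W^{2\alpha/(1+\alpha)}$, and every $\alpha<1$ is admissible.

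To improve on the pointwise estimate, we observe that a channel holding a fixed share of $W$ cannot change sign until $W$ has dropped by a fixed factor. Meanwhile its input pushes the output steadily in one direction, and the resulting displacement causes further dissipation.

**Proposition 1.** Suppose $q\alpha\ge1$, and let $\rho:=1/(2pK_0)$. If $0<T\le1$, $|y|\le y_\circ$ on $[t,t+T]$, and $W(t+T)\ge(1-\rho)W(t)$, then
$$W(t)-W(t+T)\gtrsim T^{1+q\alpha}\,W(t)^\theta.\tag{10}$$

*Proof.* We may take $t=0$ and $W(0)>0$. Choose $i$ with $W_i(0)\ge W(0)/p$. By (8),
$$W_i(s)\ge\frac{W(0)}p-K_0\rho W(0)=\frac{W(0)}{2p},\qquad s\in[0,T].$$
Thus $y_i$ has a constant sign $\varsigma\in\{-1,1\}$ on $[0,T]$. By (7), $|y_i|\gtrsim W(0)^{1/m}$ there, and so $\varsigma v_i\ge h$ for a number $h\asymp W(0)^{\alpha/m}$.

Let $z:=\varsigma(M^{-1}y)_i$ and $I:=\int_0^T|y|$. By (6), there is a constant $L>0$ with $|z|\le L|y|$ and $\dot z\le L|y|-h$. Hence, for $s\in[0,T/2]$,
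$$\frac{hT}2\le z(s)-z(s+T/2)+LI\le L\big(|y(s)|+|y(s+T/2)|+I\big).$$
Integrating over $s\in[0,T/2]$ gives $I\ge hT^2/(6L)$. By (7), (8) and Jensen's inequality,
$$W(0)-W(T)\gtrsim\int_0^T|y|^{q\alpha}\ge T(I/T)^{q\alpha}\gtrsim T^{1+q\alpha}h^{q\alpha},$$
which is (10). ∎

### 4.3 Proof of Theorem 1

(i) We first reduce to the case $\theta<1$ and $q\alpha\ge1$. If $\theta=1$, then $q(\alpha^2-\beta)=1-\beta>0$, so decreasing $q$ slightly gives $\theta<1$. Inequality (4) persists, because its left-hand side is jointly continuous in $q>1$ and in $v$ on the unit sphere. If now $q\alpha<1$, replace $\alpha$ by $1/q$. This enlarges the power sector and gives $\theta=1/(qm)<1$.

Put $\omega:=(1-\theta)/(1+q\alpha)>0$. By (10), there is $C_0$ such that the hypotheses of Proposition 1, with $W(t)>0$, force $T<C_0W(t)^\omega$. Suppose that $|y|\le y_\circ$ from time $t$ onward and that $C_0W(t)^\omega\le1$. Then
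$$W\big(t+C_0W(t)^\omega\big)\le(1-\rho)W(t).$$
Iterating, we find that $W$ reaches zero, and stays there, within a time
$$\frac{C_0W(t)^\omega}{1-(1-\rho)^\omega}.\tag{11}$$
By GAS, every solution eventually meets these two conditions. This proves OFTS.

If $|x(0)|$ is small enough, the conditions hold at $t=0$ and (11) is at most $1$. Then $|y(t)|^2\lesssim W(0)\lesssim|y(0)|^m$ for all $t$, and $y(t)=0$ for $t\ge1$. Thus $|y(t)|\lesssim|y(0)|^{m/2}\exp(-t)$, which proves SIoLAS.

If $C$ is invertible, OFTS gives SFTS. Otherwise $\ker C\ne\{0\}$, since $C$ has full row rank. For $0\ne x_0\in\ker C$, the function $\exp(At)x_0$ is then a solution that never vanishes.

(ii) Here $q\alpha>q\alpha^2>m\ge1$, so Proposition 1 applies. For large $t$, either $W(t+1)<(1-\rho)W(t)$ or (10) holds with $T=1$. In both cases $W(t+1)\le W(t)-cW(t)^\theta$ for a fixed $c>0$. Unless $W$ reaches zero, convexity gives
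$$W(t+1)^{1-\theta}\ge W(t)^{1-\theta}+c(\theta-1).$$
Hence $W(t)=O(t^{-1/(\theta-1)})$. Finally, $\int_t^\infty|u|^q\asymp W(t)$ for large $t$, by (8). ∎

## 5 Slow convergence beyond the critical exponent

### 5.1 Main result

Neither the threshold in Theorem 1(i) nor the exponent in Theorem 1(ii) can be improved.

**Theorem 2.** Let $q\in(1,2]$ and $0\le\beta\le\alpha<1$ be such that $\theta>1$, and let $\sigma>1/(\theta-1)$. There is a system (1) with $n=p=6$, $C=I_6$ and continuous nonlinearities such that:

(i) Assumptions 1 and 2 hold, $B$ is also LDS, and (2) is feasible;

(ii) some solution satisfies, for suitable $c,a>0$,
$$|x(t)|\ge c(1+t)^{-a}\quad\forall t\ge0,\qquad\limsup_{t\to\infty}\ t^\sigma\!\int_t^\infty|u(s)|^q\,ds=\infty .$$

Taking $q=2$ in Theorems 1 and 2 gives the following characterization.

**Corollary 1.** Fix $0\le\beta\le\alpha<1$. Consider all systems (1), of any dimension, with GAS origin, $C$ invertible, $CB$ LDS and $\psi_i\in\mathcal S(\alpha,\beta)$. The following are equivalent:

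- all these systems are SFTS;
- every solution of each of these systems converges to zero exponentially;
- $2\alpha^2\le1+\beta$.

In particular, for invertible $C$, the bound $|\psi_i(s)|\ge c|s|^\alpha$ near zero can replace the jump condition (3) if and only if $\alpha\le1/\sqrt2$.

The construction has three parts. Two channels form an oscillator whose nonlinearity has tall, narrow peaks. A very small push near each peak sustains the oscillation. Three further channels act as reservoirs that supply the pushes. The remaining channel rectifies the oscillation into a positive signal, which keeps the reservoirs from emptying on their own.

We first fix the parameters. The inequality $\theta>1$ implies $\beta<\alpha^2$. Choose $\bar q\in(1,q)$ and $\bar\beta\in(\beta,\alpha^2)$ so close to $q$ and $\beta$ that
$$\Delta:=\bar q\alpha^2-1-(\bar q-1)\bar\beta>0,\qquad\frac{q\alpha^2}{\Delta}-1<\sigma.\tag{12}$$
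This is possible because $q\alpha^2/(q\alpha^2-m)-1=1/(\theta-1)$. Since $\mathcal S(\alpha,\bar\beta)\subseteq\mathcal S(\alpha,\beta)$, we write $\beta$ for $\bar\beta$ in the rest of this section. With $\ell:=1/(\bar q-1)>1$, we then have
$$0<\beta<\alpha^2,\qquad\Delta=\alpha^2-1+(\alpha^2-\beta)/\ell.\tag{13}$$

For $q'\in(1,2]$, let
$$\varepsilon_{q'}:=\max_{s\ge1}\frac{s-s^{q'-1}}{1+s^{q'}}\in[0,1).$$
This constant is known from the study of the numerical index of two-dimensional $\ell^{q'}$ spaces [9]. We have $\varepsilon_2=0$, while for $q'<2$ the maximum is positive and attained at some $s>1$. For fixed $s>1$ the quotient decreases strictly in $q'$, and hence so does $\varepsilon_{q'}$.

Set $\varepsilon:=\varepsilon_{\bar q}$, and write a corresponding maximizer as $\kappa^\ell$, with $\kappa>1$. Then
$$\varepsilon_q<\varepsilon<1,\qquad\varepsilon(1+\kappa^{1+\ell})=\kappa^\ell-\kappa.\tag{14}$$

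### 5.2 A planar oscillator

Consider the singular model
$$\dot w=-M_0\phi(w),\qquad M_0:=\begin{bmatrix}\varepsilon&1\\-1&\varepsilon\end{bmatrix},\qquad\phi(s):=\frac{\operatorname{sign}(s)}{\big||s|-1\big|^{\ell}}.\tag{15}$$
We use it only away from its singularities. A *$\delta$-arc* is a solution of (15) on a compact interval along which
$$\delta\le|w_i|\le2,\qquad\big||w_i|-1\big|\ge\delta,\qquad i=1,2.$$

**Lemma 2.** There are $K\ge1$ and $\delta_0\in(0,1/4)$ such that, for each $\delta\in(0,\delta_0]$, the following two finite sequences of $\delta$-arcs exist. In each, the total duration is at most $K$, and every arc but the last ends within $K\delta$ of the start of the next.

(i) A *loop* of eight arcs, which starts and ends within $K\delta$ of $(1,1)$. On one of its arcs, of duration at least $1/K$, we have $w_1\le-1$.

(ii) A *descent* of at most $K\log(1/\delta)$ arcs, which starts within $K\delta$ of $(1,1)$ and ends within $K\delta$ of the origin.

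*Proof.* The rotation $R(w_1,w_2):=(-w_2,w_1)$ commutes with $M_0$ and $\phi$, so it maps $\delta$-arcs to $\delta$-arcs.

(i) In the region $w_1>1>w_2>0$, put $\xi:=w_1-1$ and $\zeta:=1-w_2$. System (15) becomes
$$\dot\xi=-\varepsilon\xi^{-\ell}-\zeta^{-\ell},\qquad\dot\zeta=-\xi^{-\ell}+\varepsilon\zeta^{-\ell}.$$
By (14), the ray $\zeta=\kappa\xi$ is invariant. On the ray $\zeta=\xi$ we have $\dot\zeta-\dot\xi=2\varepsilon\xi^{-\ell}>0$. The solution starting at $\xi=\zeta=1-\delta$ therefore stays in the cone $\xi\le\zeta\le\kappa\xi$. There both coordinates decrease, and
$$1\le-\dot\xi\le2\xi^{-\ell}.$$
Stop this solution when $\xi=\delta$. We obtain a $\delta$-arc $\mathcal I$ from $(2-\delta,\delta)$ to a point within $(1+\kappa)\delta$ of $(1,1)$. Its duration is at most $1$. It is at least $2^{-\ell-3}$, because $\xi$ traverses $[1/2,3/4]$.

Since $\phi(2-s)=\phi(s)$ on $(0,2)\setminus\{1\}$, the transformation $w(t)\mapsto(2,2)-w(-t)$ turns $\mathcal I$ into another $\delta$-arc $\mathcal O$. It runs from a point within $(1+\kappa)\delta$ of $(1,1)$ to $(\delta,2-\delta)$. The arc $R\mathcal I$ starts at $(-\delta,2-\delta)$. Hence
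$$\mathcal O,\ R\mathcal I,\ R\mathcal O,\ R^2\mathcal I,\ R^2\mathcal O,\ R^3\mathcal I,\ R^3\mathcal O,\ \mathcal I$$
is a loop, and $w_1\le-1$ on $R^2\mathcal I$.

(ii) Let $\nu\in(0,\varepsilon)$ solve $\nu+\nu^\ell+\varepsilon\nu^{1+\ell}=\varepsilon$. On the segment $w=(1-s,1-\nu s)$, $0<s<1$, this identity gives $\dot w_2=\nu\dot w_1$. Also $-\dot w_1\ge1$ there. For small $\delta$, the part $\delta/\nu\le s\le1-\delta$ is thus a $\delta$-arc of duration at most $1$. It starts within $2\delta/\nu$ of $(1,1)$ and ends at a point $(\delta,a)$ with $a\le a_0:=1-\nu/2$.

Now let $2\delta\le a\le a_0$, and follow (15) from $(a,\delta)$ until $w_1=\delta$. Put $\Phi(s):=\int_0^s\phi$ for $0\le s<1$. In $(0,1)^2$ we have $\dot w_1\le-1$ and
$$\frac d{dt}\big(\Phi(w_1)+\Phi(w_2)\big)=-\varepsilon|\phi(w)|^2\le-2\varepsilon.\tag{16}$$
On $w_2=\delta$ we have $\dot w_2\ge1-\varepsilon\phi(\delta)>0$ for small $\delta$. While $w_1\ge\delta$, (16) gives $w_2\le a$. The solution therefore remains in $[\delta,a]^2$, and it is a $\delta$-arc if $\delta\le\nu/2$.

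In this square, $1\le\phi(w_i)\le\bar\phi:=\phi(a_0)$ and $1\le-\dot w_1\le2\bar\phi$. The arc thus ends at a point $(\delta,a')$ after a time between $a/(4\bar\phi)$ and $a$. By (16), $\Phi(a)-\Phi(a')\ge\varepsilon a/(2\bar\phi)$, so
$$a'\le\Big(1-\frac{\varepsilon}{2\bar\phi^2}\Big)a .$$

The point $R(a,\delta)=(-\delta,a)$ is at distance $2\delta$ from $(\delta,a)$. We can therefore append successively rotated arcs of this type to the initial segment, stopping when $a'<2\delta$. The geometric decrease of $a$ bounds their number by $O(\log(1/\delta))$ and their total duration by a constant. Taking $K$ large completes the proof. ∎

### 5.3 A slowly decaying approximate solution

We now truncate the peaks of $\phi$, join the arcs, and repeat the motion on a sequence of scales.

**Proposition 2.** There are continuous functions $\varphi,\chi\in\mathcal S(\alpha,\beta)$ and $C^1$ functions $w:[0,\infty)\to\mathbb R^2$ and $e:[0,\infty)\to(0,\infty)$ with the following properties, where $d:=\dot w+M_0\varphi(w)$.

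(i) $\dot e=-\chi(w_1+e)$, $\ |w|\lesssim e$ and $|\dot e|\lesssim e^\alpha$.

(ii) $e(0)\le1$, $\ e(t)\to0$, and $e(t')\lesssim e(t)$ for $t'\ge t$.

(iii) $|d(t)|\lesssim e(t)^{\beta/\alpha}$ and $\int_t^\infty|d|\lesssim e(t)^{1/\alpha}$.

(iv) $e(t)\gtrsim(1+t)^{-2/\Delta}$ for all $t$, and $\int_t^\infty e^{q\alpha}\gtrsim t^{1-q\alpha^2/\Delta}$ along a sequence of times tending to infinity.

*Proof.* **Step 1: scales.** Take a small $r_1\in(0,1)$ and define
$$b_k:=r_k^{1/\alpha},\quad H_k:=b_k^\beta,\quad\delta_k:=b_k^{(\alpha^2-\beta)/\ell},\quad N_k:=\Big\lceil\frac{b_k}{r_k\delta_k}\Big\rceil,\quad r_{k+1}:=\frac{r_k\delta_k}4 .$$
The sequences $r_k,b_k,H_k,\delta_k$ decrease at least geometrically, and we may assume $\delta_1\le\delta_0$. By (13), $b_k/(r_k\delta_k)=b_k^{-\Delta-\alpha(1-\alpha)}$. Consequently,
$$r_k^\alpha\delta_k^{-\ell}=H_k,\qquad N_kr_k\delta_k\asymp b_k,\qquad N_kr_k^{1-\alpha}\asymp b_k^{-\Delta},\qquad\log(1/\delta_k)\lesssim N_k.\tag{17}$$

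**Step 2: the function $\varphi$.** With the convention $\phi(1)=+\infty$, set
$$\varphi(s):=\min\{r_k^\alpha\phi(s/r_k),\,H_k\},\qquad4r_{k+1}\le s\le3r_k.\tag{18}$$
Interpolate affinely on each $[3r_{k+1},4r_{k+1}]$, continue by a constant beyond $3r_1$, and extend to an odd function with $\varphi(0)=0$. Then $|\varphi(s)|\le H_k$ for $|s|\le3r_k$.

We check the sector bounds on the interval in (18).

- On the whole interval, $\varphi(s)\ge2^{-\ell}r_k^\alpha\gtrsim s^\alpha$.
- For $s\ge r_k/2$, we have $\varphi(s)\le H_k\le r_k^\beta\lesssim s^\beta$.
- For $s\le r_k/2$, we have $\varphi(s)\le2^\ell r_k^\alpha\le2^\ell(r_k\delta_k)^\beta\le2^\ell s^\beta$. The middle inequality holds because $\alpha\beta+\beta(\alpha^2-\beta)/\ell\le\alpha^2$.

The bounds extend to the interpolation intervals, whose endpoints have ratio $4/3$. Thus $\varphi\in\mathcal S(\alpha,\beta)$. It is continuous, also at zero, since $\beta>0$.

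**Step 3: the motion $w$.** If $\tilde w$ is a $\delta_k$-arc, then by (17) and (18) the scaled arc $t\mapsto r_k\tilde w(r_k^{\alpha-1}t)$ solves $\dot w=-M_0\varphi(w)$ exactly. Its speed is $\lesssim H_k$.

*Stage $k$* consists of $N_k$ scaled loops followed by one scaled descent, all with $\delta=\delta_k$. After each arc we insert a *bridge* of duration
$$\tau_k:=r_k\delta_k/H_k=r_k^{1-\alpha}\delta_k^{1+\ell}.$$
The bridge is the cubic polynomial that matches position and velocity at the end of that arc and at the start of the next. The last bridge of stage $k$ leads to the first arc of stage $k+1$.

By Lemma 2 and the choice of $r_{k+1}$, every gap to be bridged in stage $k$ has size $\lesssim r_k\delta_k=H_k\tau_k$. The speed of the cubic is at most $3/(2\tau_k)$ times the gap, plus the two endpoint speeds. Each bridge therefore has speed $\lesssim H_k$ and length $\lesssim r_k\delta_k$, with constants independent of $r_1$. Fix $r_1$ so small that, for every $k$:

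- $|w_1|,|w_2|\le3r_k$ throughout stage $k$;
- each loop or descent of stage $k$, including its bridges, lasts at most $2Kr_k^{1-\alpha}$.

Let stage $k$ occupy $[t_k,t_{k+1}]$, with $t_1=0$. Each of its loops lasts at least $r_k^{1-\alpha}/K$. By (17) and geometric summation,
$$t_{k+1}-t_k\asymp t_{k+1}\asymp b_k^{-\Delta}.\tag{19}$$
Thus $w$ is defined and $C^1$ on $[0,\infty)$. The defect $d$ is continuous and vanishes on the arcs. Stage $k$ has $\lesssim N_k$ bridges, so
$$|d|\lesssim H_k\ \text{ on }[t_k,t_{k+1}],\qquad\int_{t_k}^\infty|d|\lesssim\sum_{j\ge k}N_jH_j\tau_j\lesssim b_k.\tag{20}$$

**Step 4: the rectified signal $e$.** Put $\mu:=1/(64K^2)$ and
$$\chi(s):=\begin{cases}\mu s^\alpha,&s\ge0,\\-|s|^\alpha,&s<0.\end{cases}$$
Let $e$ solve $\dot e=-\chi(w_1+e)$ with $e(0)=r_1$. A global $C^1$ solution exists because the right-hand side is continuous and grows sublinearly. We claim that
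$$e\ge\frac{r_k}{4K}\quad\text{on }[t_k,t_{k+1}].\tag{21}$$

Write $r=r_k$. Two estimates hold during stage $k$.

(a) Whenever $e\le r$, we have $\dot e\ge-\mu(4r)^\alpha\ge-4\mu r^\alpha$. Hence, starting from $e\ge r/(2K)$, the bound $e\ge r/(4K)$ persists for a time $4Kr^{1-\alpha}$, or until the stage ends.

(b) Each loop contains a *charging interval*, of length at least $r^{1-\alpha}/K$, on which $w_1\le-r$. There $\dot e\ge r^\alpha/2$ whenever $e\le r/2$. If $e\ge0$ at the start of this interval, then $e\ge r/(2K)$ at its end.

List in order the time $t_k$, the right endpoints of the charging intervals, and $t_{k+1}$. Consecutive times in this list differ by at most $4Kr^{1-\alpha}$. Alternating (a) and (b) therefore proves (21), provided that $e(t_k)\ge r_k/(2K)$. This holds for $k=1$. It passes to the next stage because $r_k/(4K)\ge r_{k+1}/(2K)$. The claim follows.

**Step 5: verification.** By (21), $|w|\lesssim e$, and so $|\dot e|\lesssim e^\alpha$. This gives (i). Item (iii) follows from (20) and (21).

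From time $t_k$ onward we have $|w_1|\le3r_k$, so $\dot e\le-\mu r_k^\alpha$ whenever $e\ge4r_k$. Hence $\limsup_{t\to\infty}e(t)\le4r_k$ for every $k$. For $t$ in stage $k$ and $t'\ge t$, we also get $e(t')\le\max\{e(t),4r_k\}\lesssim e(t)$. This gives (ii).

For $t$ in stage $k+1$, (19) and (21) yield
$$e(t)\gtrsim r_{k+1}\ge b_k^2/4\gtrsim t_{k+1}^{-2/\Delta}\ge t^{-2/\Delta}.$$
In stage $1$, $e$ is bounded below by (21). Finally, if $t$ is the midpoint of stage $k$, then $t\asymp b_k^{-\Delta}$ and
$$\int_t^\infty e^{q\alpha}\gtrsim b_k^{-\Delta}r_k^{q\alpha}=b_k^{q\alpha^2-\Delta}\asymp t^{1-q\alpha^2/\Delta}.$$
This gives (iv). ∎

### 5.4 Proof of Theorem 2

We turn the motion of Proposition 2 into an exact solution, and then verify the assumptions.

**Step 1: the reservoirs.** We first construct a continuous function $f>0$ on $[0,\infty)$ with
$$f\lesssim e,\qquad\int_t^\infty f\asymp e(t)^{1/\alpha}.\tag{22}$$
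For $j\ge0$, let $e_j:=2^{-j}e(0)$ and let $T_j$ be the first time at which $e=e_j$. Set $T_{-1}:=-1$. The times $T_j$ increase to infinity. By Proposition 2(i) and (ii), $e\asymp e_j$ on $[T_j,T_{j+1}]$ and $T_{j+1}-T_j\gtrsim e_j^{1-\alpha}$.

Let $f_j$ be the symmetric tent function with support $[T_{j-1},T_{j+1}]$ and integral $e_j^{1/\alpha}$. Its height is $\lesssim e_j^{1/\alpha+\alpha-1}\le e_j$. The locally finite sum $f:=\sum_{j\ge0}f_j$ is continuous and positive on $[0,\infty)$. For $t\in[T_j,T_{j+1}]$, only $f_j(t)$ and $f_{j+1}(t)$ can be nonzero, and
$$e_{j+2}^{1/\alpha}\le\int_t^\infty f\le\sum_{i\ge j}e_i^{1/\alpha}.$$
This proves (22).

Now define
$$g_6:=f+2|d|,\qquad g_4:=g_6+d_1,\qquad g_5:=g_6+d_2,\qquad x_i(t):=\int_t^\infty g_i\quad(i=4,5,6).$$
Each $g_i$ is continuous and satisfies $f\le g_i\le f+3|d|$. By (22) and Proposition 2(iii), $x_i$ decreases strictly to zero and $x_i\asymp e^{1/\alpha}$. The formula
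$$\hat\psi_i(x_i(t)):=e(t)+g_i(t),\qquad i=4,5,6,\tag{23}$$
therefore defines a continuous function on $(0,x_i(0)]$, and
$$x_i^\alpha\lesssim e\le\hat\psi_i(x_i)\lesssim e^{\beta/\alpha}\lesssim x_i^\beta .$$
Continue $\hat\psi_i$ by a constant beyond $x_i(0)$ and extend it to an odd function with $\hat\psi_i(0)=0$. It is then a continuous element of $\mathcal S(\alpha,\beta)$.

**Step 2: the closed loop.** Set $(x_1,x_2,x_3):=(w_1,w_2,w_1+e)$, $\ \hat\psi_1=\hat\psi_2:=\varphi$ and $\hat\psi_3:=\chi$. By (23),
$$d_1=\hat\psi_4(x_4)-\hat\psi_6(x_6),\qquad d_2=\hat\psi_5(x_5)-\hat\psi_6(x_6),$$
and $\dot x_i=x_3-x_1-\hat\psi_i(x_i)$ for $i=4,5,6$. We also have $\dot w=-M_0\varphi(w)+d$ and $\dot x_3=\dot x_1-\chi(x_3)$. Hence $x$ solves
$$\dot x=\hat Ax-B\hat\psi(x),\qquad
B:=\begin{bmatrix}
\varepsilon&1&0&-1&0&1\\
-1&\varepsilon&0&0&-1&1\\
\varepsilon&1&1&-1&0&1\\
0&0&0&1&0&0\\
0&0&0&0&1&0\\
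0&0&0&0&0&1
\end{bmatrix},\tag{24}$$
where the first three rows of $\hat A$ are zero and the last three equal $(-1,0,1,0,0,0)$. Moreover, $e=x_3-x_1\lesssim|x|\lesssim e$, so $x(t)\to0$.

**Step 3: diagonal stability.** Let $q'\in\{q,2\}$. For $M_0$ with unit weights, the sum in (4) with exponent $q'$ equals
$$\varepsilon\big(|v_1|^{q'}+|v_2|^{q'}\big)+\operatorname{sign}(v_1v_2)\big(|v_1|^{q'-1}|v_2|-|v_2|^{q'-1}|v_1|\big).$$
This is at least $(\varepsilon-\varepsilon_{q'})(|v_1|^{q'}+|v_2|^{q'})$. By (14), $M_0$ is $q'$-LDS.

With the channels ordered as $(4,5,6),(1,2),(3)$, the matrix $B$ is block lower triangular, with diagonal blocks $I_3$, $M_0$ and $1$. A block lower triangular matrix with $q'$-LDS diagonal blocks is $q'$-LDS. Indeed, for two blocks and $v=(v',v'')$, multiply the weights of the first block by $\Lambda$. The sum in (4) is then at least
$$c\Lambda|v'|^{q'}+c|v''|^{q'}-c'|v'||v''|^{q'-1}$$
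with fixed $c,c'>0$. By Young's inequality this is positive for $v\ne0$ once $\Lambda$ is large. Applying this twice shows that $B$ is both $q$-LDS and LDS.

**Step 4: the Popov condition.** Choose a diagonal $\Gamma>0$ with $\Gamma B+B^\top\Gamma>0$. For $\lambda>0$, set
$$A:=\hat A-\lambda B,\qquad C:=I_6,\qquad P:=\lambda\Gamma,\qquad\eta:=1 .$$
In terms of $x$ and $z:=\lambda x-u$, the left-hand side of (2) equals
$$-2z^\top\Gamma Bz+2z^\top(\Gamma\hat A+I_6)x-(2\lambda-1)|x|^2 .$$
Fix $\lambda$ so large that this form is negative definite. Then (2) holds.

Since $\alpha<1$, there is $s_0>0$ such that $\lambda|s|\le|\hat\psi_i(s)|/2$ for $|s|\le s_0$ and all $i$. Define $\psi_i(s):=\hat\psi_i(s)-\lambda s$ on $[-s_0,s_0]$, and continue it by constants outside. Each $\psi_i$ is continuous and lies in $\mathcal S(\alpha,\beta)$. The origin of the resulting system (1) is GAS by [3, Thm. 1]. This proves item (i).

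**Step 5: the slow solution.** On $[-s_0,s_0]^6$ we have $Ax-B\psi(x)=\hat Ax-B\hat\psi(x)$. Since $x(t)\to0$, a time shift of $x$ solves (1). Along it, $|x|\asymp e$ and $|u|\gtrsim|x|^\alpha\gtrsim e^\alpha$. Proposition 2(iv) and the second inequality in (12) now give item (ii), with $a=2/\Delta$. ∎

## 6 Applications

### 6.1 Neural networks with non-monotone activations

Consider the networks treated in [4] and [3, Sec. 6.2], where $A$ is diagonal and negative definite, $B$ is LDS and $C=I_n$. We drop both monotonicity and the jump condition, and assume only that $\psi_i\in\mathcal S(\alpha,\beta)$ with $2\alpha^2\le1+\beta$.

Take $q=2$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $V:=|x|^2/2+\Lambda W$. The chain rule (9) holds globally, and $v^\top\Gamma Ax\le0$. Hence, for large $\Lambda$ and some $c>0$,
$$\dot V\le x^\top Ax-x^\top Bv-\Lambda v^\top\Gamma Bv\le-c|x|^2 .$$
The origin is thus GAS, and the network is SFTS by Theorem 1. The matrix $A$ in Theorem 2 is not diagonal, so we do not claim that the threshold is optimal within this subclass.

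### 6.2 Diagonally dominant couplings

Suppose that $M=CB$ satisfies $M_{jj}>\sum_{i\ne j}|M_{ij}|$ for every $j$. Young's inequality gives
$$\sum_i\lfloor v_i\rceil^{q-1}(Mv)_i\ge\sum_j\Big(M_{jj}-\frac1q\sum_{i\ne j}|M_{ij}|-\frac{q-1}q\sum_{i\ne j}|M_{ji}|\Big)|v_j|^q .$$
So $M$ is $q$-LDS for all $q$ close to $1$, while $\theta\to\alpha^2<1$ as $q\to1$. Under items 2–4 of Assumption 2, the system is therefore OFTS and SIoLAS for every $\alpha<1$.

For $\beta=0$, Theorems 1 and 2 show that the critical exponent of the $q$-LDS class is exactly $1/\sqrt q$. It thus moves continuously from the scalar value $1$ to the value $1/\sqrt2$ for LDS matrices.

## 7 Conclusion

For GAS Lur'e systems with $CB$ LDS and $\ker C$ invariant under $A$, the power sector $\mathcal S(\alpha,\beta)$ guarantees finite-time convergence of the output exactly when $2\alpha^2\le1+\beta$. Beyond this threshold, exponential convergence can fail as well, even under the Popov condition. The optimal exponent for the decay of $\int_t^\infty|u|^2$ is then $(1+\beta)/(2\alpha^2-1-\beta)$.

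The counterexample uses six channels and exhibits one slow solution. We leave open the least number of channels for which this can happen, and whether slow convergence can occur from an open set of initial states.
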